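# Urnings out of equilibrium: Finite-sample inference for skills that keep changing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Urnings rating system has a known invariant distribution, but that distribution describes the ratings only after the skills have stopped changing. We bound the distribution of the ratings while the skills change.

Consider $N$ players with bounded, exogenous skills and urns of size $n$, and let $V$ be the largest total change of the skills within $nN$ consecutive games. We prove that the probability ratio of any two rating vectors that differ by one transfer is within a factor $e^{CV}$ of its equilibrium value at the current skills. The constant does not depend on $n$, $N$ or time. The result covers the full algorithm, including rating-dependent matchmaking. It requires smooth matchmaking weights bounded away from zero, a proportion of green balls between $1/4$ and $3/4$, $n$ and $N$ above a constant, and $V$ below a constant. From an arbitrary start it holds up to an exponentially decaying error in total variation. A version with logarithmic factors covers rating-independent matchmaking on graphs with a spectral gap.

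It follows that the classical exact tests and intervals remain valid for every player after a small widening. In large pools with a known limit on the speed of change, the resulting intervals have minimax optimal length up to a constant.

**KEYWORDS**
Paired comparisons, rating system, time-inhomogeneous Markov chain, coupling, confidence interval

## 1 | INTRODUCTION

Rating systems are used because skills change. A chess player improves, a product is redesigned, a pupil learns to multiply. The data in such settings are paired comparisons, usually described by the model of Bradley and Terry (1952):

$$\Pr(i\text{ beats }j\text{ in game }t)=p_{ij}(t)=\sigma(\theta_i(t)-\theta_j(t)),\qquad \sigma(v)=\frac1{1+e^{-v}}.\tag{1}$$

The practical question is what can be said, with a guaranteed error rate, about the present value of $\theta_i(t)$.

Bolsinova et al. (2022) designed the Urnings algorithm with this question in mind. A player's rating, or urning, is the number of green balls in an urn, and a game moves at most one green ball from the loser to the winner. They proved that, for constant skills, the urnings converge to independent binomial variables conditioned on their sum. For changing skills they give no distribution. Their standard errors are therefore justified only when there is nothing to track.

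Three features of the applications make this gap hard to close. First, no model for the development of the skills is available. Second, the systems are large. Every rating lags slightly behind its skill, so divergences between whole rating vectors accumulate over the players. A bound on such a divergence describes an average player and says little about a specified player or a conditional test. Third, opponents are chosen on the basis of the ratings, so an error in one rating alters the data later collected on the others.

Existing guarantees are of a different kind. Filters such as that of Glickman (2001) derive their uncertainty from a dynamic model. The Elo system has been analysed for constant skills by Aldous (2017), Olesker-Taylor and Zanetti (2024), and Cortez and Tossounian (2024). Zanetti (2026) shows that it tracks slowly changing skills. Bong et al. (2020) and Karlé and Tyagi (2023) bound the error of smoothing estimators, and Tian et al. (2023) prove asymptotic normality for one. These estimators work from stored comparisons, under designs that do not react to the estimates. We know of no finite-sample interval for a current skill from a rating system that also chooses the games.

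In this paper we compare the law of the urnings with the equilibrium law at every rating vector, through the probability ratios of neighbouring vectors. The main result, Theorem 3, concerns bounded, slowly changing skills and smooth adaptive matchmaking in which all pairs can meet. It shows that these ratios stay close to their equilibrium values, uniformly in the size of the system. The law of each urning then lies between two binomial laws whose parameters are close to the current skill. We determine the order of the required allowance, but not numerical constants.

The proofs build on several known ideas. We follow a single extra ball through the basic coupling of particle systems (Liggett, 1985), and compare neighbouring states as in Bubley and Dyer (1997). A coupling that never increases distance controls the Lipschitz constant of a log-density (Caputo et al., 2024, Lemma 1). Related estimates for diffusions are due to Conforti (2023) and Monmarché et al. (2024). The basic coupling loses this property under adaptive matchmaking, and most of our work goes into overcoming that loss. For this we use a Lyapunov weight, in the spirit of Hairer and Mattingly (2011), and a discrete form of reflection coupling (Lindvall and Rogers, 1986).

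Section 2 states the distributional theorems and Section 3 derives their statistical consequences. All proofs are in the appendix.

## 2 | METHODS

There are $N$ players with urns of size $n$, and $r_+$ green balls in total. The urnings $R(t)$ take values in

$$\Omega=\Big\{r\in\{0,\dots,n\}^N:\ \sum_i r_i=r_+\Big\}.$$

Write $e_i$ for the $i$th unit vector, $e_{ij}=e_i-e_j$, and $S(a,b)=a(n-b)+b(n-a)$. In game $t$ the pair $\{i,j\}$ is selected with probability $p_X(i,j\mid r)$, which may depend on $t$. The full algorithm, including its Metropolis–Hastings step, moves from $r$ to $r'=r+e_{ij}\in\Omega$ with probability

$$P_t(r,r')=p_{ij}(t)\,r_j(n-r_i)\min\left\{\frac{p_X(i,j\mid r)}{S(r_i,r_j)},\frac{p_X(i,j\mid r')}{S(r'_i,r'_j)}\right\}.\tag{2}$$

Otherwise it stays at $r$. This kernel is reversible with respect to $\mu_{\theta(t)}$, where

$$\mu_\theta(r)\propto\prod_i\binom n{r_i}e^{\theta_ir_i},\qquad r\in\Omega.$$

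The skill path is deterministic. A random path that is independent of the randomness in the games can be conditioned on. Let $\operatorname{osc}\theta=\max_i\theta_i-\min_i\theta_i$. We assume throughout that, for some $B\ge1$,

$$\operatorname{osc}\theta(t)\le B,\qquad nN/4\le r_+\le3nN/4.$$

We identify the skills by requiring that $\pi_i=\sigma(\theta_i)$ satisfy $\sum_i\pi_i=r_+/n$. The change at game $t$ is

$$v_t=\operatorname{osc}\big(\theta(t)-\theta(t-1)\big).$$

The letters $c$ and $C$ denote positive constants that depend only on $B$ and on the matchmaking constant $\Lambda$ introduced below.

For a function $f$ on $\Omega$, let $\|f\|$ be the maximum of $|f(r+e_{ij})-f(r)|$ over all transfers within $\Omega$. The **distortion** of a law $\nu$ at $\theta$ is $\|\log(\nu/\mu_\theta)\|$, taken to be infinite if $\nu$ vanishes somewhere. Distortion at most $b$ means that, for every $r$ and every possible transfer,

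$$e^{-b}\le\frac{\nu(r+e_{ij})/\nu(r)}{\mu_\theta(r+e_{ij})/\mu_\theta(r)}\le e^{b}.\tag{3}$$

Distortion is measured in units of skill: the distortion of $\mu_{\theta'}$ at $\theta$ is $\operatorname{osc}(\theta'-\theta)$. We write $L(t)$ for the distortion of the law of $R(t)$ at $\theta(t)$.

### 2.1 | Matchmaking that does not use the urnings

We begin with schedules that may vary in time but do not depend on $r$. Here a game can never increase the distortion.

**Theorem 1** *If $p_X$ does not depend on the urnings, then $L(t)\le L(t-1)+v_t$.*

The proof is given in Section A.2.

For old changes to be forgotten, the players must be connected. Put $q_{ij}=Np_X(i,j)$. Suppose that, in every game, for every $i$ and every $f\in\mathbb R^N$ with mean $\bar f$,

$$\sum_jq_{ij}\le\Lambda,\qquad\sum_{i<j}q_{ij}(f_i-f_j)^2\ge\Lambda^{-1}\sum_i(f_i-\bar f)^2.\tag{4}$$

With $\Lambda$ independent of $N$, this covers sparse expander graphs. It also covers random assignment of items to learners when the two groups have comparable sizes.

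**Theorem 2** *Suppose that $p_X$ does not depend on the urnings and satisfies Equation 4. Let $\ell=\lceil\log N\rceil$, and let $V$ be the largest sum of $v_t$ over $\ell nN$ consecutive games. Assume $n\ge C\ell^4$ and $V\le c/\ell^2$.*

*(i) If $L(0)\le c/\ell^2$, then $L(t)\le C\big(V+e^{-ct/(\ell nN)}L(0)\big)$ for all $t$.*

*(ii) From any start, the law of $R(t)$ is within $CnNe^{-ct/(\ell nN)}$ in total variation of a law with distortion at most $CV$ at $\theta(t)$.*

The proof is given in Section A.3.

### 2.2 | Adaptive matchmaking

We now let the urnings determine who plays, through

$$p_X(i,j\mid r)=\frac{g_{ij}(r_i/n,r_j/n)}{\sum_{k<l}g_{kl}(r_k/n,r_l/n)},\qquad i<j.\tag{5}$$

The functions $g_{ij}$ may change from game to game. We assume that $\log g_{ij}$ and its first and second partial derivatives are bounded in absolute value by $\Lambda$ on $[0,1]^2$. The constant $\Lambda$ is arbitrary, so the adaptivity need not be weak.

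The next theorem also allows for model misfit. Suppose that the true log-odds that $i$ beats $j$ in game $t$ are deterministic and within $\varepsilon$ of $\theta_i(t)-\theta_j(t)$. When $\varepsilon>0$ we need one modification of the algorithm: $S$ is replaced in Equation 2 by $S_\kappa=\max(S,\kappa n^2)$. For small $\kappa$, this matters only when both urns are nearly empty or both are nearly full. The published algorithm under Equation 1 is the case $\varepsilon=\kappa=0$, for which we read $\varepsilon/\kappa$ as zero.

**Theorem 3** *Let the matchmaking be given by Equation 5, and put*

$$V=\sup_t\sum_{s=t+1}^{t+nN}v_s+\frac\varepsilon\kappa.$$

*Assume $n,N\ge C$, $\kappa\le c$ and $V\le c$.*

*(i) If $L(0)\le c$, then for all $t$,*

$$L(t)\le C\big(V+e^{-ct/(nN)}L(0)\big).$$

*(ii) From any start, the law of $R(t)$ is within $CnNe^{-ct/(nN)}$ in total variation of a law with distortion at most $CV$ at $\theta(t)$.*

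The proof is given in Section A.4.

No relation between $n$ and $N$ is required. A window of $nN$ games contains of order $n$ games per player, so in a large pool most pairs do not meet within it.

With $\kappa>0$ the theorem also covers erratic skill paths, whose increments have a large sum. Suppose only that $\operatorname{osc}(\theta(s)-\theta(t))\le\varepsilon$ whenever $|s-t|\le nN$. Apply the theorem to the linear interpolation of the path between multiples of $nN$, and treat the remainder as misfit. If $\varepsilon/\kappa\le c$, then (ii) holds at the true skills with distortion $C\varepsilon/\kappa$.

## 3 | RESULTS

### 3.1 | Tests and confidence intervals

For two laws on the same range of integers, write $\nu\preceq\nu'$ if $\nu'/\nu$ is nondecreasing. This likelihood-ratio order implies the usual stochastic order, so it compares all tail probabilities. Let $\mathrm{Hyp}_k(\psi)$ be Fisher's noncentral hypergeometric law, with probabilities proportional to $\binom na\binom n{k-a}e^{\psi a}$.

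**Theorem 4** *Let the law of $R$ have distortion at most $b$ at $\theta$.*

*(i) Given $R_i+R_j=k$ and the urnings of all other players,*

$$\mathrm{Hyp}_k(\theta_i-\theta_j-b)\preceq\operatorname{Law}(R_i)\preceq\mathrm{Hyp}_k(\theta_i-\theta_j+b).$$

*(ii) If $N\ge C$ and $b'=b+C/N$, then for every player, unconditionally,*

$$\mathrm{Bin}\big(n,\sigma(\theta_i-b')\big)\preceq\operatorname{Law}(R_i)\preceq\mathrm{Bin}\big(n,\sigma(\theta_i+b')\big).$$

The proof is given in Section A.5.

By (i), Fisher's equal-tailed exact interval for a log odds ratio, extended by $b$ at both ends, covers $\theta_i-\theta_j$ with at least its nominal probability. This holds whatever the other ratings are. By (ii), the Clopper–Pearson interval, extended by $b'$ on the logit scale, does the same for $\theta_i$. Two such intervals at different times, each at level $1-\alpha/2$, give a level $\alpha$ test for growth on the identified scale.

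The theorem also quantifies the cost of ignoring change. By Pinsker's inequality, each binomial law in (ii) is within $b'\sqrt n/4$ of $\mathrm{Bin}(n,\pi_i)$ in total variation. The ordinary Clopper–Pearson interval therefore loses at most $b'\sqrt n/2$ of its coverage.

### 3.2 | Choice of the urn size

Bolsinova et al. (2022) leave the tuning of $n$ open. We determine its optimal order under a known speed limit. Let $\Theta(\gamma)$ be the class of paths with $v_t\le\gamma/N$ for all $t$. Under this limit, a skill changes by at most about $\gamma$ between a player's consecutive games.

**Theorem 5** *Fix $0<\alpha\le1/5$ and let the constants depend also on $\alpha$. Assume Equation 1, $\gamma\le c$ and $N\ge\gamma^{-1/3}$.*

*(i) Run the published algorithm from any start, with matchmaking as in Equation 5 and $n=\lceil\gamma^{-2/3}\rceil$. For $t\ge CnN\log(nN)$ there is an interval, computed from $R_i(t)$ alone, with two properties for every path in $\Theta(\gamma)$. It covers $\theta_i(t)$ with probability at least $1-\alpha$, and its length is at most $C\gamma^{1/3}$ with probability at least $1-\alpha$.*

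*(ii) No interval has these two properties with length $c\gamma^{1/3}$. This remains true for intervals computed from the complete record of games, under any matchmaking rule based on that record which selects player $i$ with probability at most $2e^{2\Lambda}/N$ per game.*

The proof is given in Section A.6. Equation 5 satisfies the condition in (ii). One integer per player thus supports intervals of the same order of length as the entire history of the system.

## 4 | DISCUSSION

The invariant distribution of the Urnings algorithm remains informative when the algorithm never reaches it. Under the conditions of Theorem 3, continuing change alters every log-probability ratio in Equation 3 by at most a constant times the change within one window. The lags of many players do not add up, and corrected adaptive matchmaking amplifies them by no more than a constant factor.

Several limitations remain. The constants in our proofs are large and we have not evaluated them, so numerical use of the widened intervals needs further work. The widening also requires a bound on the speed of change. Equation 5 excludes weights that vanish for distant players, and so it covers the matchmaking rule in the simulation of Bolsinova et al. (2022) only after the logits in that rule have been smoothly truncated. We have not treated adaptive matchmaking on sparse or bipartite graphs, unequal urn sizes, draws, or skills that respond to the ratings.

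## A | THEOREM PROOFS

### A.1 | Preliminaries

**The recursion.** Let $\rho_t(r)=\Pr(R(t)=r)/\mu_{\theta(t)}(r)$. Under Equation 1, reversibility gives

$$\rho_t\propto P_t\big(e^{h_t}\rho_{t-1}\big),\qquad h_t(r)=(\theta(t-1)-\theta(t))\cdot r,\qquad\|h_t\|=v_t.\tag{6}$$

**Notation.** Our normalisation implies $|\theta_i|\le B+\log3$ and $|\theta_i(t)-\theta_i(t-1)|\le v_t$. Fix $c_0>0$ such that $\sigma(\theta_i\pm1)\in[3c_0,1-3c_0]$ always, and take $\kappa\le c_0/4$.

Let $z_i(v)$ be $\operatorname{logit}v-\theta_i$ truncated to $[-1,1]$, and extended by constants outside $(0,1)$. It is nondecreasing and Lipschitz, and $|z_i(v)|\asymp|v-\pi_i|$ on $[-1,2]$. For a vector $\zeta$ of counts we write $\xi_i=\zeta_i/n$. Define

$$u(a,b)=\frac{b(n-a)}{\max\{S_\kappa(a,b),S_\kappa(a+1,b-1)\}},$$

with $u=0$ if the numerator vanishes, and put

$$\Delta(a,b)=u(a,b+1)-u(a,b),\qquad\Delta'(a,b)=u(a,b)-u(a+1,b),$$

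$$J_{ij}=p_{ij}u(\zeta_i,\zeta_j)-p_{ji}u(\zeta_j,\zeta_i).$$

**Lemma 1**

*(a) We have $0\le\Delta,\Delta'\le\min\{1,3n/S_\kappa(a,b)\}$ and $\Delta(a,b)\ge a(n-a)/n^3$.*

*(b) If $a/n,b/n\in[c_0,1-c_0]$, then $u(a,b)=\sigma(\operatorname{logit}\frac bn-\operatorname{logit}\frac an)+O(1/n)$. Moreover, $n\Delta(a,b)$ and $n\Delta'(b,a)$ both equal $n^2a(n-a)/S(a,b)^2+O(1/n)$.*

*(c) We have $|J_{ij}|\le C(|z_i(\xi_i)|+|z_j(\xi_j)|+1/n)$. If $\bar\xi_i,\bar\xi_j$ are within $\eta$ of $\xi_i,\xi_j$ and $z_i(\bar\xi_i)>z_j(\bar\xi_j)$, then*

$$J_{ij}\le-c\big(z_i(\bar\xi_i)-z_j(\bar\xi_j)\big)+C(\eta+1/n).$$

*Proof.* Since $u(a,b)=u(n-b,n-a)$, we have $\Delta'(a,b)=\Delta(n-b,n-a-1)$. Fix $a<n$. Then $u(a,\cdot)$ is the minimum of the functions $b(n-a)/l(b)$, where $l(b)$ is $S(a,b)$, $S(a+1,b-1)$ or, if $\kappa>0$, $\kappa n^2$. Each $l$ is affine with slope at most $n$ in absolute value, and $0<l\le n^2$ on $\{1,\dots,n\}$.

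For $b\ge1$ the increment of such a function is

$$\frac{(n-a)\,l(0)}{l(b)\,l(b+1)}.$$

Here $l(0)\ge an$ in the first two cases. In the third case, and also at $b=0$, the increment is at least $(n-a)/n^2$. The increment of a minimum lies between the smallest and the largest increment. This gives the lower bounds in (a). It also gives (b), because the third function is inactive there.

If $l^*$ is the maximum of the functions $l$, then

$$\Delta(a,b)=\frac{n-a+u(a,b)\,(l^*(b)-l^*(b+1))}{l^*(b+1)}\le\frac{2n}{S_\kappa(a,b+1)}.$$

The upper bounds in (a) follow, since $\Delta\le1$ and one ball changes $S_\kappa$ by at most $n$.

In the range of (b) we have $J_{ij}=p_{ij}-\sigma(\operatorname{logit}\xi_i-\operatorname{logit}\xi_j)+O(1/n)$. This proves the first claim of (c), which is trivial when $|z_i|=1$ or $|z_j|=1$.

For the second claim we may assume $\eta+1/n\le c_0$. By (a), $J_{ij}$ can only increase when $\zeta_i$ is lowered and $\zeta_j$ is raised. Since $z_i(\bar\xi_i)>-1$, we can lower $\xi_i$ to within $\eta+1/n$ of $\sigma(\theta_i+z_i(\bar\xi_i))$. We can raise $\xi_j$ in the same way. The formula for $J_{ij}$ then applies. ∎

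**The coupling.** Consider a kernel of the form $P(r,r+e_{ij})=N^{-2}K_{ij}u(r_i,r_j)$, with coefficients that do not depend on $r$. Represent a state as $\zeta+e_x$, where $\zeta$ has $r_+-1$ balls and $x$ is the position of an extra ball. Make one of the following transitions.

1. With probability $N^{-2}K_{ij}u(\zeta_i,\zeta_j)$, replace $\zeta$ by $\zeta+e_{ij}$. If $x=i$, also move $x$ to $j$ with conditional probability $\Delta'(\zeta_i,\zeta_j)/u(\zeta_i,\zeta_j)$.
2. With probability $N^{-2}K_{ix}\Delta(\zeta_i,\zeta_x)$, keep $\zeta$ and move $x$ to $i$.
3. Otherwise do nothing.

Provided these probabilities sum to at most one, $\zeta+e_x$ moves according to $P$. The law of the move of $\zeta$ does not depend on $x$. Given that move, the extra ball moves according to a stochastic matrix, which we call $M$.

### A.2 | Proof of Theorem 1

Here $K_{ij}=N^2p_X(i,j)p_{ij}$. The coupling is well defined, because the transitions associated with $(i,j)$ have total probability at most $p_X(i,j)p_{ij}$. For positive $F$,

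$$P_tF(\zeta+e_x)=\mathbb E\sum_{x'}M(x,x')F(\zeta'+e_{x'}).$$

For fixed $\zeta'$, the values $F(\zeta'+e_{x'})$ are within a factor $e^{\|\log F\|}$ of each other. Hence $\|\log P_tF\|\le\|\log F\|$, and Equation 6 gives the claim. ∎

### A.3 | Proof of Theorem 2

Run the coupling for $\tau$ steps. Given the path of $\zeta$, let $d$ be the total variation distance between the laws of the final position of the extra ball for two starting positions $x$ and $y$.

**Lemma 2** *There is an integer $\Gamma=\Gamma(B,\Lambda)$ such that the following holds for $\tau=2\Gamma\ell nN$, $n\ge C\ell^4$ and $\beta\le c/\ell^2$. Suppose that the skills stay within $\beta$ of a fixed $\theta$. Suppose also that, under a law $Q$, each transition probability of $\zeta$ given its past is within a factor $e^{\pm\beta}$ of its value under the algorithm. Then $\mathbb E_Qd\le1/2$.*

*Proof.* We take $\pi$, $p$, $z$ and $J$ at the fixed $\theta$. We choose a small $\delta$, then $\Gamma$, and then the bounds on $n$ and $\beta$.

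*Step 1: the urnings approach $\pi$.* Define $\bar\xi(0)=\xi(0)$ and

$$\bar\xi_i(s+1)=\bar\xi_i(s)+\frac1{nN}\sum_jq_{ij}J_{ij}(\zeta(s)).$$

Up to time $\tau$, the difference $\xi_i-\bar\xi_i$ is a martingale plus a term bounded by $C\beta\Gamma\ell$. The martingale has increments at most $2/n$ and total conditional variance at most $C\Gamma\ell/n$. By Freedman's (1975) inequality, its absolute value ever exceeds $\eta/2$ with probability at most $2\exp(-c\eta^2n/(\Gamma\ell))$, for $\eta\le1$.

Take $\eta=c_1\delta/(\Gamma\ell)$ with $c_1$ a small constant. For $n$ and $\beta$ as stated, a union bound shows that $\max_{i,s}|\xi_i-\bar\xi_i|\le\eta$ with probability at least $3/4$. We work on this event for the rest of Step 1.

Put $\delta_s=\delta(1+s/\tau)$ and $g_i=(z_i(\bar\xi_i(s))-\delta_s)_+$, and let

$$W_s=\sum_i\int_{-\infty}^{\bar\xi_i(s)}(z_i(v)-\delta_s)_+\,dv\ \asymp\ \sum_ig_i^2.$$

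By the antisymmetry of $J$ and Lemma 1(c), the step of $\bar\xi$ increases $W$ by at most

$$\frac1{nN}\Big(-c\sum_{i<j}q_{ij}(g_i-g_j)^2+C\eta\sum_ig_i\Big)+\frac C{n^2N}.$$

Raising $\delta_s$ then decreases $W$ by at least $c(\delta/\tau)\sum_i(g_i-C/(nN))$. For small $c_1$ this cancels the term containing $\eta$.

We have $\sum_i(\bar\xi_i-\pi_i)=-1/n$, while $g_i>0$ implies $\bar\xi_i-\pi_i\ge c\delta$. So $g_i=0$ for a fraction at least $c\delta$ of the players, which gives $\sum_i(g_i-\bar g)^2\ge c\delta\sum_ig_i^2$. Equation 4 now yields

$$W_{s+1}\le\Big(1-\frac{c\delta}{nN}\Big)W_s+\frac C{n^2N}.$$

For $s\ge\tau/2$ it follows that $W_s\le CNe^{-c\delta\Gamma\ell}+C/(\delta n)$. For large $\Gamma$ and $n$, this forces $g_i\le\delta$ for all $i$. The same argument applies from below. Hence

$$\max_i|\xi_i(s)-\pi_i|\le C\delta\qquad(\tau/2\le s\le\tau).\tag{7}$$

*Step 2: the extra ball forgets its start.* Let $m(s)$ be the difference of the two conditional laws of the extra ball at time $s$. Then $m(s+1)=m(s)M$ and $\sum_im_i=0$. Put $w_i=\pi_i(1-\pi_i)$, $f_i=m_i/w_i$ and $|m|^2=\sum_im_i^2/w_i$.

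Consider a state satisfying the bound in Equation 7. By Lemma 1(b), the conditional expectation of $M(i,j)$ for $i\ne j$ is

$$\frac{q_{ij}}N\big(p_{ij}\Delta'(\zeta_i,\zeta_j)+p_{ji}\Delta(\zeta_j,\zeta_i)\big)(1+O(\beta))=\frac{q_{ij}\,(p_{ij}p_{ji}+O(\delta))}{nNw_i}.$$

When $\zeta$ moves by $e_{ij}$, only row $i$ of $M-I$ is nonzero, and its entries are $O(1/n)$. The probability that $\zeta$ stays is at least $c$, so in that case $M-I$ has absolute row and column sums $O(1/(nN))$. Thus $\mathbb E_Q|mM-m|^2\le C|m|^2/(n^2N)$. Expanding the square gives

$$\mathbb E_Q|mM|^2\le|m|^2-\frac1{nN}\Big(2\sum_{i<j}q_{ij}p_{ij}p_{ji}(f_i-f_j)^2-C\delta|m|^2\Big).$$

Since $\sum_iw_if_i=0$, we have $\sum_i(f_i-\bar f)^2\ge|m|^2$. For small $\delta$, Equation 4 bounds the right side by $(1-c/(nN))|m|^2$.

Finally, $d\le\sqrt N|m(\tau)|$ and $|m(\tau/2)|\le C$. Iterating on the event in Equation 7 gives $\mathbb E_Qd\le\frac14+(CNe^{-c\Gamma\ell})^{1/2}\le\frac12$. ∎

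To prove (i), put $V'=2\Gamma V$ and $L=L(t-\tau)$. Run the coupling with the kernels $P_t,\dots,P_{t-\tau+1}$, and write $r(s)=\zeta(s)+e_{x(s)}$. Equation 6 gives

$$\rho_t(\zeta+e_x)\propto\mathbb E\Big[\exp\Big(\sum_{s=1}^\tau h_{t-s+1}(r(s))\Big)\rho_{t-\tau}(r(\tau))\Big].$$

Let $F_x$ be the conditional expectation of the integrand given the path of $\zeta$. Given that path, the exponential varies by a factor at most $e^{V'}$, and the last term by a factor at most $e^L$. Hence

$$F_x/F_y\le e^{V'}\big(1+(e^L-1)d\big).$$

Let $Q$ be the law of the coupling started at $(\zeta,y)$, reweighted by the integrand. Then $\rho_t(\zeta+e_x)/\rho_t(\zeta+e_y)=\mathbb E_Q(F_x/F_y)$.

The reweighting multiplies each transition probability by $G(r')/P_sG(r)$, where $G=e^{h_s}\rho_{s-1}$. Theorem 1 gives $\|\log G\|\le L+V'$. Lemma 2 therefore applies with $\beta=2(L+V')$ whenever this is at most $c/\ell^2$, and then

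$$e^{L(t)}-1\le2V'+\tfrac34\big(e^{L(t-\tau)}-1\big).$$

This recursion keeps $\beta$ in the required range. It proves (i) at multiples of $\tau$, and Theorem 1 covers the times between.

For (ii), apply Lemma 2 forwards in time without reweighting. Chains started at neighbouring states can be coupled so that, after each $\tau$ games, they agree with probability at least $1/2$ and otherwise remain neighbours. Any two states are at most $nN$ transfers apart. Comparing with the chain started from $\mu_{\theta(0)}$ gives (ii). ∎

### A.4 | Proof of Theorem 3

Moving the extra ball now changes the probabilities of all games, by an amount of the same order as the contraction we seek. However, it affects the two directions of a transfer almost equally. Their contributions cancel up to two terms: a net flow, which a Lyapunov weight absorbs, and a second difference, which the noise of the games makes small.

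#### A.4.1 | Reduction to a class of kernels

Put $\eta=1/n+\varepsilon/\kappa$. Consider neighbours $r=\zeta+e_x$ and $r^\circ=\zeta+e_y$. Let $k_{ij}=1/n$ if $\{i,j\}$ meets $\{x,y\}$, and $k_{ij}=1/(nN)$ otherwise. Write $z_i=z_i(\xi_i)$, and call $i$ *central* if $|z_i|<1$.

Call a kernel *regular at $\theta$* if $P(r,r)\ge c$ and $P(r,r+e_{ij})=N^{-2}K_{ij}(r)u(r_i,r_j)$, where for some symmetric $w_{ij}(r)$:

- **(K1)** $K_{ij}$ and $w_{ij}$ lie in $[c,C]$, and $K_{ij}=p_{ij}w_{ij}+O(\eta)$.
- **(K2)** $K_{ij}$ and $w_{ij}$ differ by $O(k_{ij})$ between $r$ and $r^\circ$.
- **(K3)** If $i$ and $j$ are central, then $K_{ij}(r)-K_{ij}(r^\circ)=p_{ij}(w_{ij}(r)-w_{ij}(r^\circ))+O(\eta k_{ij})$.

We check that $P_t$ is regular at $\theta(t)$. For a given pair, the transfer probabilities after a win and after a loss sum to at most one. Hence $P_t(r,r)$ is at least the smallest win probability.

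Take $w_{ij}=N^2p_X(i,j\mid\cdot)$. Let $a$ and $b$ be the increments of $\log S_\kappa(r_i,r_j)$ and $\log w_{ij}$ under the transfer $e_{ij}$. By Equation 2, $K_{ij}$ is the true win probability times $w_{ij}e^\chi$, where

$$\chi=a_+-(a-b)_+,\qquad|\chi|\le|b|\le C/n.$$

We set $\chi=0$ for impossible transfers. The denominator in Equation 5 is of order $N^2$, and a transfer changes it by $O(N/n)$. So $w_{ij}$ satisfies (K1) and (K2).

If $\{i,j\}$ misses $\{x,y\}$, then $a$ is the same at $r$ and $r^\circ$, while $b$ differs by $O((nN)^{-2})$. If $i$ and $j$ are central, then $a$ and $b$ differ by $O(n^{-2})$, because these are second differences of smooth functions. In both cases $\chi$ differs by $O(k_{ij}/n)$. In the remaining case $k_{ij}=1/n$ and the bound on $|\chi|$ suffices. This proves (K1)–(K3).

**Proposition 1** *Let $P_t$ be regular at $\theta(t)$, let $f_0>0$, and let $f_t=P_t(e^{h_t}f_{t-1})$ for arbitrary functions $h_t$. Suppose that $\sum v_t\le c$ and $\sum\|h_t\|\le H\le c$ over every $nN$ consecutive steps. If $N\ge C$, $\eta\le c$ and $\|\log f_0\|\le c$, then*

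$$\|\log f_t\|\le C\big(H+e^{-ct/(nN)}\|\log f_0\|\big).$$

We first deduce the theorem. For $\varepsilon=0$, part (i) follows from Equation 6.

For $\varepsilon>0$, let $\varepsilon_{ij}$ be the error in the log-odds. Equation 6 then holds with $P_t$ replaced by its adjoint with respect to $\mu_{\theta(t)}$. The adjoint has the same diagonal as $P_t$, and its other entries are $P_t(r,r+e_{ij})e^{-\varepsilon_{ij}}$. Its row sums are

$$Z_t(r)=1+\sum_{i\ne j}P_t(r,r+e_{ij})(e^{-\varepsilon_{ij}}-1).$$

We have $Z_t=1+O(\varepsilon)$. By (K2) and Lemma 1(a), also $\|\log Z_t\|\le C\varepsilon/(\kappa nN)$. Dividing the adjoint by $Z_t$ therefore gives a regular kernel. Put $Z_0=1$, and apply the proposition to $f_t\propto\rho_t/Z_t$ with $\log Z_{t-1}$ added to $h_t$. Then $H\le CV$, and (i) follows.

For (ii), apply the proposition to the kernels $P_t,\dots,P_1$ in this order, with $h=0$ and $f_0=1+c\mathbf 1_E$ for a set $E\subset\Omega$. It shows that $\Pr(R(t)\in E)$ differs by at most $Ce^{-ct/(nN)}$ between neighbouring starts. We conclude as in Section A.3.

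#### A.4.2 | A weighted contraction

Define

$$U=\frac1N\sum_i\int_{\pi_i}^{\xi_i}z_i(v)\,dv,\qquad\psi_i=\frac{(\xi_i-\pi_i)_+^2}{(1-\pi_i)^2}+\frac{(\pi_i-\xi_i)_+^2}{\pi_i^2}.$$

Then $U\asymp N^{-1}\sum_iz_i^2$ and $\psi_i\asymp z_i^2$. As a function of $\xi_i$, $\psi_i$ equals one at both endpoints of $[0,1]$. Its derivative is Lipschitz and equals $z_i$ times a factor in $[c,C]$.

For constants $A,A'\ge1$, set

$$\omega(\zeta,x,y)=\exp(A\psi_x+A\psi_y+A'U)\quad(x\ne y),\qquad\omega(\zeta,x,x)=0.$$

Constants written $C_A$ may depend on $A$, and constants written $C_*$ may depend on $A$ and $A'$. For $F>0$, let $[F]$ be the least number such that, for all $\zeta$, $x$ and $y$,

$$F(\zeta+e_x)/F(\zeta+e_y)\le1+[F]\,\omega(\zeta,x,y).$$

Then $\|\log F\|\le C_*[F]$ and $[F]\le e^{\|\log F\|}-1$.

Put $\varphi_{ij}(r)=F(r+e_{ij})/F(r)-1$, with value zero for impossible transfers. Call $(r,i,j)$ *good* if $r_i/n$, $r_j/n$ and at least half of all the $r_k/n$ lie in $[2c_0,1-2c_0]$. Let $D(F)$ be the maximum of $|\varphi_{ij}(r)+\varphi_{ji}(r)|$ over good triples.

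**Lemma 3** *There are constants $A$, $A'$ and $\lambda\in(0,1]$ with the following property. If $P$ is regular, $N\ge C$, and $\eta$ and $L=\|\log F\|$ are small enough, then*

$$[PF]\le\Big(1-\frac\lambda{4nN}\Big)[F]+\frac{C\,D(F)}{nN}.$$

*Proof.* Fix $\zeta$ and $x\ne y$, and write $\omega=\omega(\zeta,x,y)$. Let $P^\circ$ be the kernel with coefficients frozen at $K_{ij}(r^\circ)$.

Run the coupling of Section A.1 for $P^\circ$ with two extra balls, at $x$ and $y$, and a common $\zeta$. For each $i\notin\{x,y\}$, let both balls make the type 2 jump to $i$ together, with the smaller of their two probabilities. All other type 2 jumps are made separately. This is possible because $P(r^\circ,r^\circ)\ge c$, while the moves involving $x$ or $y$ have total probability $O(1/N)$.

Let $Q$ be this coupling reweighted by $F(\zeta'+e_{y'})/PF(r^\circ)$, a factor within $e^{\pm2L}$. By the definition of $[F]$,

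$$P^\circ F(r)/PF(r^\circ)\le1+[F]\,\mathbb E_Q\,\omega(\zeta',x',y').\tag{8}$$

*Step 1: the motion of $\zeta$.* By (K1),

$$\mathbb E_Q(\xi_i'-\xi_i)=\frac1{nN}\Big(\frac1N\sum_jw_{ij}J_{ij}+O(L+\eta)\Big),\qquad\mathbb E_Q(\xi_i'-\xi_i)^2\le\frac C{n^2N}.$$

Lemma 1(c) gives $(z_i-z_j)J_{ij}\le-c(z_i-z_j)^2+C/n$. Adding $z_jJ_{ij}$ and using the bound on $|J_{ij}|$, we also obtain $z_iJ_{ij}\le-cz_i^2+Cz_j^2+C/n$.

Since $\sum_i(\xi_i-\pi_i)=-1/n$, we have

$$c\sum_iz_i^2\le\sum_i(z_i-\bar z)(\xi_i-\pi_i)+1/n.$$

The Cauchy–Schwarz inequality turns this into $\sum_i(z_i-\bar z)^2\ge c\sum_iz_i^2-C/n$. Taylor expansion now gives

$$nN\,\mathbb E_Q\big(U(\zeta')-U\big)\le-cU+C(L+\eta),$$

$$nN\,\mathbb E_Q\big(\psi_i(\zeta')-\psi_i\big)\le-cz_i^2+CU+C(L+\eta).$$

The increment of $\log\omega(\cdot,x,y)$ is at most $C_*/n$ in absolute value, and its second moment is at most $C_*/(n^2N)$. Exponentiating therefore adds only a relative error $C_*\eta/(nN)$.

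*Step 2: the jumps of the extra balls.* We bound the expectation of $\omega(\zeta',x',y')-\omega(\zeta',x,y)$.

By Lemma 1(a), both balls jump to a given central player outside $\{x,y\}$ with probability at least $c/(nN^2)$. At most $CUN$ players are not central. A joint jump, which contributes $-\omega$, therefore has probability at least $(\lambda-CU)/(nN)$, where $\lambda$ does not depend on $A$ or $A'$.

In every other transition at most one ball moves. Put $\bar S=S(\zeta_x,\zeta_j)/n^2$. A jump from $x$ to $j$ has probability at most $CN^{-2}\min\{1,1/(n\bar S)\}$, and contributes at most $C_A\,\omega\,(\psi_j(\zeta')-\psi_x(\zeta'))_+$. There are two cases.

- If $j$ is central, then $\bar S\ge c$ and $\psi_j(\zeta')\le C(z_j^2+1/n)$.
- If $j$ is not central, then $z_j^2=1$. The values $\xi_x$ and $\xi_j$ are always within $2\bar S$ of a common endpoint of $[0,1]$, so $|\psi_j(\zeta')-\psi_x(\zeta')|\le C(\bar S+1/n)$.

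In both cases the expected contribution is at most $C_A\,\omega\,(z_j^2+1/n)/(nN^2)$. The same holds for the ball at $y$. Together with Step 1, this gives

$$nN\Big(\frac{\mathbb E_Q\,\omega(\zeta',x',y')}\omega-1\Big)\le-\lambda-cA(z_x^2+z_y^2)+(C_A-cA')U+C_*(L+\eta).\tag{9}$$

*Step 3: the change in the matchmaking.* We have

$$\frac{PF(r)-P^\circ F(r)}{F(r)}=\frac1{N^2}\sum_{i\ne j}\big(K_{ij}(r)-K_{ij}(r^\circ)\big)u(r_i,r_j)\varphi_{ij}(r).$$

For large $n$, also $|\varphi_{ij}(r)|\le2[F]e^{A\psi_i+A\psi_j+A'U}$.

Suppose that $i$ and $j$ are central and $U\le c$, so that $(r,i,j)$ is good. By (K3), the terms $(i,j)$ and $(j,i)$ add up to

$$\big(w_{ij}(r)-w_{ij}(r^\circ)\big)\Big(J_{ij}\varphi_{ij}+p_{ji}u(r_j,r_i)(\varphi_{ij}+\varphi_{ji})\Big)+O\big(\eta k_{ij}(|\varphi_{ij}|+|\varphi_{ji}|)\big).$$

In absolute value this is at most

$$Ck_{ij}\Big([F]\,(|z_i|+|z_j|+U+\eta)\,e^{A\psi_i+A\psi_j+A'U}+D(F)\Big).$$

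For all other pairs $|z_i|+|z_j|+U\ge c$, and the same bound follows from (K2).

We sum over the pairs, using $e^{A\psi_j}\le1+C_Az_j^2$ for each summation index. Since $F(r)\le2PF(r^\circ)$, we obtain

$$nN\,\frac{|PF(r)-P^\circ F(r)|}{PF(r^\circ)}\le[F]\,\omega\Big(C\big(|z_x|+|z_y|+\sqrt U\big)+C_A(U+\eta)\Big)+C\,D(F).\tag{10}$$

Finally, $C(|z_x|+|z_y|+\sqrt U)\le\lambda/2+C(z_x^2+z_y^2+U)$, with constants independent of $A$. Combine Equations 8–10. Choose $A$ so that the coefficient of $z_x^2+z_y^2$ is negative. Then choose $A'$ so that the coefficient of $U$ is negative. Then require $C_*(L+\eta)\le\lambda/4$. Since $\omega\ge1$, the lemma follows. ∎

#### A.4.3 | Second differences are small

In the setting of Proposition 1, put $F_t=e^{h_t}f_{t-1}$, so that $F_t=e^{h_t}P_{t-1}F_{t-1}$.

**Lemma 4** *For each $\delta>0$ there is an integer $m$ with the following property. Let $t>mN$ and $L=\max_{t-mN\le s\le t}\|\log F_s\|$. If $N\ge C$, and $1/n$, $L$ and $H$ are small enough in terms of $\delta$, then*

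$$D(F_t)\le\delta L+CH.$$

*Proof.* Fix a good triple $(r,i,j)$, and let $\varphi_s$ be the function $\varphi_{ij}$ formed from $F_s$. Then $|\varphi_s|\le2L$. Consider the chain that makes $mN$ steps with the kernels

$$Q_s(r',r'')=\frac{P_{s-1}(r',r'')F_{s-1}(r'')}{P_{s-1}F_{s-1}(r')},\qquad s=t,t-1,\dots,t-mN+1.$$

Let $\nu_{r'}$ be the law of its endpoint when it starts at $r'$. Relative to the kernels $P_{s-1}$, a path $r_t,\dots,r_{t-mN}$ has weight

$$\exp\Big(\sum_{s>t-mN}h_s(r_s)\Big)\frac{F_{t-mN}(r_{t-mN})}{F_t(r_t)}.\tag{11}$$

Call a state *safe* if its coordinates $i$ and $j$ lie in $[c_0n,(1-c_0)n]$. Each coordinate moves with probability $O(1/N)$ per step. Started at $r$ or at $r-e_{ij}$, the chain therefore stays safe except with probability $Cm/n$.

Near a safe state, (K2) and Lemma 1(a) show that a shift by $e_{ij}$ changes the law of the increment under $P_{s-1}$ by $O(1/(nN))$ in total variation. The function $F_{s-1}$ varies by a factor $1+O(L)$ over the possible increments. Hence, at safe states,

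$$\varphi_s=Q_s\varphi_{s-1}+O\big(L/(nN)+\|h_s\|\big).$$

We iterate this identity until the chain leaves the safe set. For $n\ge m$ and $r'\in\{r,r-e_{ij}\}$, this gives

$$\varphi_t(r')=\nu_{r'}(\varphi_{t-mN})+O(Lm/n+H).\tag{12}$$

It remains to compare $\nu_r$ with $\nu_{r-e_{ij}}$. We couple two chains with kernels $P_{s-1}$, started at $r$ and at $r-e_{ij}$, so that their difference is $d\,e_{ij}$. Initially $d=1$. Fix a large integer $d_0$.

At most $mN$ transfers take place. So, for large $n$, at least $N/4$ players $k\notin\{i,j\}$ have urnings in $[c_0n,(1-c_0)n]$ at each step. While the first chain is safe and $0<d<d_0$, both chains give probability at least $c/N^2$ to each of the increments $e_{ik}$ and $e_{jk}$, for each such $k$.

Assign mass $c/N^2$ to the pair of increments $(e_{ik},e_{jk})$, which raises $d$ by one. Assign the same mass to $(e_{jk},e_{ik})$, which lowers $d$ by one. Couple the remaining mass maximally. The remaining increments then differ with probability at most $Cd_0/(nN)$, and we call this a failure.

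We stop at a failure, on leaving the safe set, or when $d\in\{0,d_0\}$. After reaching $d=0$ the chains move together. After any other stop they move independently.

Now reweight the coupling by the weight in Equation 11 of the first chain. Before stopping, $d$ moves up and down with probabilities at least $c/N$, whose ratio lies within $e^{\pm4L}$. Suppose that $Ld_0^2\le c$. Optional stopping applied to $d^2$ bounds the expected number of moves of $d$ by $2d_0^2$, and the expected stopping time by $Cd_0^2N$. Optional stopping applied to $d$ then bounds the probability of reaching $d_0$ by $2/d_0$. The chains therefore meet through $d=0$, within the $mN$ steps, except with probability at most

$$\delta'=2/d_0+Cd_0^2/m+Cd_0m/n.$$

On that event the two paths have the same endpoint and are never more than $d_0$ transfers apart. The weight of the second path is then at least $e^{-d_0H-L}$ times that of the first. Consequently $\nu_r$ and $\nu_{r-e_{ij}}$ are within $\delta'+d_0H+L$ in total variation.

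We have $\varphi_{ji}(r)=-\varphi_{ij}(r-e_{ij})+O(L^2)$. Equation 12 therefore gives

$$D(F_t)\le CL\,(\delta'+d_0H+L+m/n)+CH.$$

Choose $d_0$, then $m$, and then the bounds on $1/n$, $L$ and $H$. ∎

#### A.4.4 | Proof of Proposition 1

Let $y_t=[F_t]$, with the weight $\omega$ taken at $\theta(t)$. A change of skills multiplies $\omega$ by at most $e^{C_*v_t}$ in either direction. Put $a_t=\|h_t\|+C_*v_t$. As long as the $y_s$ are small, Lemma 3 gives

$$y_{t+1}\le e^{a_{t+1}}\Big[\Big(1-\frac\lambda{4nN}\Big)y_t+\frac{C\,D(F_t)}{nN}\Big]+2\|h_{t+1}\|.$$

Choose $\delta$ in Lemma 4 so that, for $t>mN$,

$$C\,D(F_t)\le\frac\lambda{16}\max_{t-mN\le s\le t}y_s+CH.$$

For $t\le mN$ we use the trivial bound $C\,D(F_t)\le C_*y_t$. Define $Y_1=2(\|\log f_0\|+H)\ge y_1$ and

$$Y_{t+1}=e^{a_{t+1}}\Big[\Big(1-\frac\lambda{8nN}+\frac{C_*\mathbf 1_{t\le mN}}{nN}\Big)Y_t+\frac{CH}{nN}\Big]+2\|h_{t+1}\|.$$

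Take the constants in the hypotheses so small that $\sum a_t\le\lambda/16$ over every window of $nN$ steps, and $n\ge2(1+C_*)m$. Solving the recursion gives

$$Y_t\le C\big(H+e^{-\lambda t/(16nN)}\|\log f_0\|\big).$$

In particular, $Y_t$ stays within the range required by Lemmas 3 and 4.

Moreover, $Y_{t+1}\ge(1-\lambda/(8nN))Y_t$, so $Y_s\le2Y_t$ for $t-mN\le s\le t$. Induction now gives $y_t\le Y_t$ for all $t$. The proposition follows from $\|\log f_t\|\le C_*y_{t+1}+H$. ∎

### A.5 | Proof of Theorem 4

Part (i) is Equation 3 applied to transfers between $i$ and $j$.

For (ii), let $\rho$ be the density of the law of $R$ with respect to $\mu_\theta$. Then

$$\Pr(R_i=k)=\mu_\theta(R_i=k)\,\mu_\theta(\rho\mid R_i=k).$$

Given $R_i=k$ or $R_i=k+1$, the other urnings under $\mu_\theta$ have equilibrium laws whose totals differ by one. These two laws can be coupled to differ by a single ball. To see this, run the coupling of Section A.1 on those $N-1$ players, with constant skills and uniform matchmaking. Both marginals converge (Bolsinova et al., 2022, Theorem 3), and any limit point of the joint law is such a coupling. Hence $\mu_\theta(\rho\mid R_i=k+1)/\mu_\theta(\rho\mid R_i=k)$ lies within $e^{\pm b}$.

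Next, $\mu_\theta(R_i=k)$ is proportional to the $\mathrm{Bin}(n,\pi_i)$ probability of $k$ times $\Pr(Y=r_+-k)$. Here $Y$ is a sum of independent $\mathrm{Bin}(n,\pi_j)$ variables over $j\ne i$. Every integer $m\in[r_+-n,r_+]$ is within $n$ of $\mathbb EY$. So there is a number $s_m$ with $|s_m|\le C/N$ such that tilting the law of $Y$ by $e^{s_mY}$ gives mean $m$.

A sum of independent Bernoulli variables with an integer mean has its mode at that mean (Darroch, 1964). Therefore

$$s_{m-1}\le\log\frac{\Pr(Y=m-1)}{\Pr(Y=m)}\le s_m.$$

The ratio $\Pr(R_i=k+1)/\Pr(R_i=k)$ is thus within a factor $e^{\pm(b+C/N)}$ of its binomial value, which is (ii). ∎

### A.6 | Proof of Theorem 5

For (i), we have $V\le n\gamma\le2\gamma^{1/3}$. By Theorem 3(ii), at the stated times the law of $R(t)$ is within $\alpha/2$ of a law to which Theorem 4(ii) applies with $b'=C\gamma^{1/3}$. Take the Clopper–Pearson interval at level $1-\alpha/2$, extended by $b'$ on the logit scale. It has the required coverage.

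By Hoeffding's inequality, the Clopper–Pearson endpoints are within $C/\sqrt n$ of $R_i(t)/n$. The same inequality gives $|R_i(t)/n-\pi_i(t)|\le C/\sqrt n+b'$ with probability at least $1-\alpha$. The logit is Lipschitz on the relevant range, so on this event the length is at most $C\gamma^{1/3}$.

For (ii) we use the standard two-point argument. In the first path all skills are equal and constant. In the second, player $i$ exceeds the others by $(\delta-\gamma(t-s)/N)_+$ at time $s\le t$, and by $\delta\le1$ afterwards. Both paths belong to $\Theta(\gamma)$. Normalisation shifts the skills by $O(\delta/N)$, so the two values of $\theta_i(t)$ differ by at least $\delta/2$.

Up to time $t$, the win probabilities differ in at most $N\delta/\gamma+1$ games, and only if player $i$ takes part. By the chain rule, the Kullback–Leibler divergence between the two laws of the record is at most $C(\delta^3/\gamma+\delta^2/N)$. If $\delta$ is a small enough multiple of $\gamma^{1/3}$, their total variation distance is below $1/5$.

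Suppose that an interval has both properties with length $\delta/4$. Under each path, the event that it is this short and covers that path's value has probability at least $1-2\alpha$. The two events are disjoint. The total variation distance is then at least $1-4\alpha\ge1/5$, a contradiction. ∎
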